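\documentclass[11pt,oneside,reqno]{article}
\usepackage[a4paper,width=15cm,height=24cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[breaklinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\per}{per}
\newcommand{\proofheading}[1]{\bigskip\noindent\textbf{#1}\par\smallskip}

\title{Self-Balancing Markov Chain Sampling: Small-Step Wang--Landau Is Fast Whenever Its Ideal Chain Is}
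\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The self-balancing sampler of McNulty and Raban evens out its selections by exponentially downweighting past outcomes. When the outcomes are bins of a large state space, and each exact sample is replaced by one Metropolis--Hastings or heat-bath move, it becomes the Wang--Landau algorithm with a constant step size. We prove that, for a suitably small step size, this algorithm is efficient whenever its \emph{ideal chain}, which is given the exact bin masses, mixes quickly. The wrongly weighted chains met along the way may mix exponentially slowly. On a finite state space we show that (i) with a uniform target, the algorithm learns all ratios of bin masses from any start, in time linear in the ideal relaxation time and polynomial in the number of bins, the inverse accuracy, the initial log-error and the logarithm of the inverse smallest ideal probability, (ii) if the ideal chain is irreducible, the histogram converges at rate $O(n^{-1})$ for every step size, and (iii) already with three bins, exceeding our step size by a polylogarithmic factor can make the time to visit all bins superpolynomial. A version of (i) holds on general state spaces when the initial law has a bounded density. As an application, Wang--Landau sampling approximates the permanent of a positive matrix in polynomially many steps, with no annealing schedule.
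\end{abstract}

\section{Introduction}

Suppose that a large state space $\cX$ carries a measure $\nu$ and is divided into bins $\cX_1,\dots,\cX_d$. The masses $Z_i:=\nu(\cX_i)$ are unknown and may differ by exponential factors. We would like a walk, made of local moves, that visits the bins in prescribed proportions $p_1^*,\dots,p_d^*$ and reveals their relative masses. There are two obvious candidates.
\begin{itemize}
\item \emph{The unweighted chain}: run a Metropolis chain for $\nu$. This needs no prior knowledge, but it almost never sees the light bins.
\item \emph{The ideal chain}: run a Metropolis chain for the law $\pi$ that equals $p_i^*\nu/Z_i$ on $\cX_i$. This has the right proportions and often mixes far faster, but it uses the numbers we are trying to find.
\end{itemize}

This difficulty appears in several fields. In statistical physics the bins are energy levels, $(Z_i)$ is the density of states, and $\pi$ is the multicanonical ensemble \cite{BN}. In simulated tempering the bins are temperatures and the $Z_i$ are normalizing constants. In the permanent algorithm of Jerrum, Sinclair and Vigoda \cite{JSV}, the bins record which vertices a matching leaves uncovered.

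McNulty and Raban \cite{MR} studied a rule that reaches prescribed proportions from any initial law: downweight whichever outcome was just selected. Their sampler draws exactly from the reweighted law. With local moves, their rule takes the following form. Fix a step size $\beta>0$, and let $N_i(n)$ count the visits of $X_1,\dots,X_n$ to $\cX_i$.
\begin{enumerate}
\item[] Step 1: Obtain $X_{n+1}$ from $X_n$ by one Metropolis--Hastings or heat-bath move for the measure that equals $e^{-\beta N_i(n)/p_i^*}\nu$ on $\cX_i$.
\item[] Step 2: Add one to the count of the bin containing $X_{n+1}$.
\end{enumerate}
The masses are estimated, up to a common factor, by
\begin{equation}\label{eq:estimate}
\widehat Z_i(n):=p_i^*\,e^{\beta N_i(n)/p_i^*}.
\end{equation}
This is the Wang--Landau algorithm \cite{WL} with a constant step size.

The natural question is whether it is nearly as fast as the ideal chain. Dayal et al.\ \cite{Dayal} gave numerical evidence for this in two-dimensional Ising models. The obstacle to a proof is that the algorithm starts with exponentially wrong weights. Wrong weights create traps, and the spectral gap of the current chain can be exponentially smaller than the ideal one. One therefore cannot assume that the walk equilibrates while the weights change.

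We show that the ideal gap is nevertheless enough. Let $\cX$ be finite and $p^*$ uniform. Let $\gamma\le 1$ be a lower bound on the spectral gap of the ideal chain, and put $L=\max\{2,\log(1/\min_x\pi(x))\}$ and $R=\max_{i,j}\log(Z_i/Z_j)$. With a suitable step size, and from any initial state,
\begin{equation}\label{eq:headline}
O\Big(\frac1\gamma\cdot\frac{d^4L^2}{\eps^2}\Big(R+\log\frac d\eps\Big)\log\frac1\delta\Big)
\end{equation}
steps suffice to estimate every ratio $Z_i/Z_j$ within a factor $e^{\pm\eps}$, with probability $1-\delta$. For the density of states of a spin system with polynomially many energy levels, $d$, $L$ and $R$ are all polynomial in the number of spins.

The proof rests on a change of clock. If time spent in each bin is weighted by the factor by which its mass is currently overestimated, then the traps take up almost no time. On this clock every wrongly weighted chain has invariant law $\pi$ and spectral gap at least $\gamma\min_ip_i^*$. We then use a Lyapunov function whose increments are measured on the same clock.

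\paragraph*{Related Work.}
Convergence of Wang--Landau type algorithms with decreasing step sizes was proved by Liang, Liu and Carroll \cite{LLC}, Atchad\'e and Liu \cite{AL}, and Fort et al.\ \cite{F15}. These results are asymptotic, and rely on minorization or drift conditions that are uniform over the weights or over compact sets of weights. Fort et al.\ \cite{F14} quantified the escape from a metastable state in a three-state model. Rates are also known for a mean-field version of the adaptive biasing force method, under log-Sobolev inequalities for the conditional measures \cite{LRS}. We know of no earlier polynomial bound for Wang--Landau sampling in terms of the ideal gap.

For a constant step size, Jacob and Ryder \cite{JR} proved that the histogram becomes flat in finite time. They assume a proposal density that is bounded below, which excludes local moves. Zhou and Bhatt \cite{ZB} argued that the error in the weights scales like $\sqrt\beta$. For exact sampling, McNulty and Raban \cite[Theorem 2.6]{MR} bounded the expected error of the histogram by $O(1/(\beta n))$, and by $O(1/(\sqrt\beta\,n))$ when the initial weights are correct. We recover both orders for local moves.

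When each bin is a single vertex, the sampler is a self-repelling walk on a graph. Doshi, Hu and Eun \cite{DHE} used polynomial repulsion to reduce the variance in the central limit theorem. Ding and Anantharam \cite{DA} obtained faster rates by penalizing overused transitions. Those methods keep a counter for every vertex or edge. Here there are $d$ counters and the space may be exponentially large.

Several of our tools are borrowed. Correcting a Lyapunov function by the solution of a Poisson equation is standard in stochastic approximation \cite{BMP}. Bena\"im and Br\'ehier \cite{BB} used a change of time by importance weights to prove consistency of adaptive biasing methods. For a uniform target, our Lyapunov function is one of two factors in the sum of odds ratios used in the proof of \cite[Theorem 2.7]{MR}. The new point is that this factor only requires Poisson equations whose solutions are bounded uniformly over all weights.

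\paragraph*{Outline.}
Section~\ref{sec:basic} defines the sampler, states the uniform Poisson estimate, and derives the running time bounds and the application to the permanent. Section~\ref{sec:large} treats large step sizes. There the rate $O(1/n)$ survives, but its constant can be exponentially large. All proofs are in Appendix~\ref{app:proofs}.

\section{Basic results}\label{sec:basic}

\subsection{Definitions}

Let $\cX$ be a standard Borel space with a finite measure $\nu$, partitioned into $d\ge2$ bins of masses $Z_i>0$. Fix a probability vector $p^*$ with $\rho:=\min_ip_i^*>0$, and let $\pi$ equal $p_i^*\nu/Z_i$ on $\cX_i$. We regard $\theta\in\R^d$ also as the function on $\cX$ that equals $\theta_i$ on $\cX_i$. We write $\osc\theta:=\max_i\theta_i-\min_i\theta_i$ and $\pi(f):=\int f\,d\pi$, and $\|\cdot\|_q$ is the norm of $L^q(\pi)$. The letters $c,C$, with or without subscripts, denote positive universal constants.

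The moves are given by Markov kernels $P_\theta$, $\theta\in\R^d$, which do not change when a constant is added to $\theta$. Put
\[
\cE_\theta(f):=\frac12\iint\big(f(y)-f(x)\big)^2e^{-\theta(x)}\pi(dx)P_\theta(x,dy).
\]
Throughout the paper we assume:
\begin{enumerate}
\item[(A1)] $P_\theta$ is reversible with respect to $e^{-\theta}\pi$;
\item[(A2)] $\cE_\theta(f)\ge e^{-\max_i\theta_i}\,\cE_0(f)$ for all $f\in L^2(\pi)$;
\item[(A3)] $P_{\theta+u}(x,A)\le e^{\osc u}P_\theta(x,A)$ whenever $x\notin A$.
\end{enumerate}

The usual updates satisfy these conditions automatically. For Metropolis--Hastings with any fixed proposal $K$, the off-diagonal part of $e^{-\theta(x)}\pi(dx)P_\theta(x,dy)$ is the minimum of the measure $e^{-\theta(x)}\pi(dx)K(x,dy)$ and its transpose. This gives (A1) and (A2). Adding $u$ multiplies the acceptance ratio by $e^{u(x)-u(y)}$, which gives (A3). A heat-bath update resamples from $e^{-\theta}\pi$ conditionally on a statistic $S(x)$. It is reversible, it has $\cE_\theta(f)=\min_g\pi\big((f-g\circ S)^2e^{-\theta}\big)$, and adding $u$ changes its conditional densities by a factor of at most $e^{\osc u}$. Choosing among several such updates with fixed probabilities preserves all three conditions.

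The \emph{ideal chain} is $P_0$. We let $\gamma\in(0,1]$ be any number such that
\begin{equation}\label{eq:gap}
\cE_0(f)\ge\gamma\Var_\pi(f)\qquad\text{for all }f\in L^2(\pi).
\end{equation}
This is our only mixing assumption.

The centered error of the estimate \eqref{eq:estimate} is
\[
\theta_i(n):=\log\frac{\widehat Z_i(n)}{Z_i}-\sum_jp_j^*\log\frac{\widehat Z_j(n)}{Z_j}.
\]
The measure in Step 1 is proportional to $e^{-\theta(n)}\pi$. With $e_1,\dots,e_d$ the standard basis of $\R^d$, the sampler is therefore
\begin{equation}\label{eq:sampler}
X_{n+1}\sim P_{\theta(n)}(X_n,\cdot),\qquad
\theta(n+1)=\theta(n)+\beta\Big(\frac{e_i}{p_i^*}-\one\Big)\quad\text{if }X_{n+1}\in\cX_i.
\end{equation}
The vector $\theta(n)$ is used only in the analysis. Note that $\osc\theta(n)$ is the largest logarithmic error among the estimated ratios. We write
\[
R:=\osc\theta(0)=\max_{i,j}\log\frac{Z_i/p_i^*}{Z_j/p_j^*},\qquad \mu(n):=\frac{N(n)}n .
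\]
A heat-bath update with constant $S$ gives the sampler of \cite{MR}, with $\beta_i=\beta/p_i^*$ and $p_i(0)\propto Z_i$.

When $\cX$ is finite, we assume $\nu(x)>0$ for all $x$, allow any initial state $X_0$, and put
\begin{equation}\label{eq:tau}
\pi_{\min}:=\min_x\pi(x),\qquad L:=\max\Big\{2,\log\frac1{\pi_{\min}}\Big\},\qquad\tau:=\frac{L^2}{\rho^3\gamma}.
\end{equation}
In this case some $\gamma>0$ satisfies \eqref{eq:gap} exactly when $P_0$ is irreducible.

\subsection{A Poisson estimate that is uniform in the weights}\label{sec:poisson}

Define
\[
a(\theta):=\sum_ip_i^*e^{\theta_i},\qquad s_\theta(x):=\frac{e^{\theta(x)}}{a(\theta)} .
\]
The function $a$ will be our Lyapunov function, and $s_\theta$ is the speed of the clock described in the introduction. Solutions of the Poisson equation for $P_\theta$ can in general be exponentially large in $\osc\theta$. This does not happen when the right-hand side carries a factor $s_\theta$.

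\begin{lemma}\label{lem:poisson}
Let $\varphi$ be bounded with $\pi(\varphi)=0$. For every $\theta\in\R^d$, the equation
\[
h-P_\theta h=s_\theta\varphi
\]
has a unique solution $h=H_\theta\varphi\in L^2(\pi)$ with $\pi(h)=0$. For all $2\le q<\infty$ and $u\in\R^d$,
\[
\|H_\theta\varphi\|_q\le\frac q{2\rho\gamma}\|\varphi\|_\infty,\qquad
\|H_{\theta+u}\varphi-H_\theta\varphi\|_q\le\frac{72q^2\osc u}{\rho\gamma}\|\varphi\|_\infty .
\]
\end{lemma}

The second bound has only one factor $1/\gamma$. This is what makes \eqref{eq:headline} linear in the relaxation time.

\subsection{Fast convergence on finite state spaces}\label{sec:finite}

To first order, one step changes $\log a(\theta)$ by $\beta(s_\theta(X_{n+1})-1)$. The equilibrium mean of $s_\theta$ under $P_\theta$ is $1/(a(\theta)a(-\theta))$, which is less than one unless $\theta$ is constant. The difference between $s_\theta$ and this mean is $s_\theta(1-s_{-\theta})$, to which Lemma~\ref{lem:poisson} applies. This leads to the following contraction, which holds however wrong the initial weights are.

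\begin{theorem}[Moment bound]\label{thm:moment}
There is a universal $c_0>0$ with the following property. If $\cX$ is finite, $\lambda\ge2$ and $\lambda\beta\tau\le c_0$, then for all $n\ge0$,
\[
\big(\E\,a(\theta(n))^\lambda\big)^{1/\lambda}\le e^{4/\lambda}\Big(1+e^{-\beta n/12}\big(a(\theta(0))-1\big)\Big).
\]
\end{theorem}

The first consequence concerns the histogram. It shows the two regimes found in \cite{MR}, according to whether $R$ vanishes.

\begin{theorem}[Convergence of the histogram]\label{thm:histogram}
If $\cX$ is finite and $\beta\le c_0/(2\tau)$, then for all $n\ge1$,
\[
\E\|\mu(n)-p^*\|_{\mathrm{TV}}\le\frac Cn\Big(\frac R\beta+\sqrt{\frac\tau\beta}\,\Big).
\]
\end{theorem}

The second consequence is our main result.

\begin{theorem}[Running time]\label{thm:main}
Let $\cX$ be finite and $\eps,\delta\in(0,1/2]$. Suppose that
\[
\beta\le\beta_*:=\frac{c\,\rho\,\eps^2}{\tau\log(1/\delta)},\qquad n\ge\frac C\beta\Big(R+\log\frac1{\rho\eps}\Big).
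\]
Then the following hold.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$,
\[
e^{-\eps}\,\frac{Z_i}{Z_j}\le\frac{\widehat Z_i(n)}{\widehat Z_j(n)}\le e^{\eps}\,\frac{Z_i}{Z_j}\qquad\text{for all }i,j.
\]
\item[(b)] For every $f:\cX\to[-1,1]$,
\[
\E\Big|\frac1n\sum_{t=n}^{2n-1}f(X_t)-\pi(f)\Big|\le\eps .
\]
\end{enumerate}
\end{theorem}

Taking $\rho=1/d$ and $\beta=\beta_*$ gives \eqref{eq:headline}. Part (b) says that the walk is also correctly distributed inside the bins. On the event in (a), condition (A3) puts the law of the next move within total variation distance $e^\eps-1$ of that of the ideal chain. So an observer who knows the entire history can predict the next state hardly better than for the ideal chain.

The factor $1/\gamma$ cannot be improved. On two states with proposal probability $\gamma/2$ and a uniform target, the ideal gap is $\gamma$. Whatever the masses are, the walk stays in its initial bin for $\lfloor1/\gamma\rfloor$ steps with probability at least $1/2$.

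Choosing $\beta_*$ requires a lower bound on the gap. A polynomial guarantee is also available without one.

\begin{corollary}[No tuning]\label{cor:untuned}
Let $\cX$ be finite. Run the sampler in stages $j=1,2,\dots$, where stage $j$ has $4^j$ steps of size $2^{-j}$ and starts from the state and weights left by the previous stage. Then conclusion (a) of Theorem~\ref{thm:main} holds at the end of each stage with $2^j\ge C(R+1/(\rho\beta_*))$.
\end{corollary}

\subsection{General state spaces}\label{sec:general}

Finiteness is needed above only to turn $L^q$ bounds into pointwise bounds. On a general space the exceptional points have tiny measure, and the walk is unlikely to find them before it has learned the weights.

\begin{theorem}[Running time on a general space]\label{thm:general}
Let $\eps,\delta\in(0,1/2]$, and suppose that the law of $X_0$ has density at most $M$ with respect to $\pi$. Put
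\[
L:=\frac{C_2}\rho\Big(R+\log\frac M{\gamma\rho\eps\delta}\Big),\qquad\tau:=\frac{L^2}{\rho^3\gamma},
\]
and take
\[
\beta=\frac{c\,\rho\,\eps^2}{\tau\log(1/\delta)},\qquad n=\Big\lceil\frac{C_1}\beta\Big(R+\log\frac1{\rho\eps}\Big)\Big\rceil .
\]
Then conclusion (a) of Theorem~\ref{thm:main} holds.
\end{theorem}

The number of steps is again linear in $1/\gamma$ up to logarithms. It depends on $M$ only through $\log M$, and no compactness or minorization condition is needed.

\subsection{The permanent without annealing}\label{sec:permanent}

Let $A$ be an $m\times m$ matrix with positive entries. Let $\cX$ consist of the perfect matchings of $K_{m,m}$ and the matchings that miss exactly one vertex on each side. The missed vertices are called holes. Let $\nu(x)$ be the product of the entries of $A$ along $x$. One bin holds the perfect matchings, and there is one bin for each pair of holes. The $m^2+1$ masses are then $\per A$ and the permanents of the $(m-1)\times(m-1)$ submatrices.

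We use a uniform target and the proposal of \cite{JSV}. From a perfect matching, it deletes a uniformly chosen edge. Otherwise it chooses one of the $2m$ vertices uniformly and matches it to the hole on the other side, releasing its former partner if it had one.

Jerrum, Sinclair and Vigoda \cite{JSV} proved that there is a polynomial $Q$ such that, for every positive $A$, the lazy ideal chain started at $x$ is within total variation distance $\delta$ of $\pi$ after $Q(m)\log(1/(\pi(x)\delta))$ steps. Letting $\delta\to0$ shows that $1/\gamma$ can be taken polynomial in $m$. Their algorithm finds the ideal weights by deforming the all-ones matrix gradually into $A$. Theorem~\ref{thm:main} makes the deformation unnecessary.

\begin{corollary}\label{cor:permanent}
Let the entries of $A$ lie in $[e^{-b},1]$, and let $\eps,\delta\in(0,1/2]$. One constant-step run of the sampler on each leading principal submatrix of $A$ of size at least two gives $\per A$ within a factor $e^{\pm\eps}$ with probability $1-\delta$. The total number of steps is polynomial in $m$, $b$, $1/\eps$ and $\log(1/\delta)$.
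\end{corollary}

A $0$--$1$ matrix with nonzero permanent is handled by replacing its zeros by $\eps/m!$. We do not claim a better exponent than that of annealing. The gain is a general principle for approximate counting: rapid mixing has to be proved only for the instance at hand with its ideal weights, and no path of easier instances is needed.

\section{Large step sizes}\label{sec:large}

With exact sampling, the histogram converges at rate $O(1/n)$ for every $\beta$ \cite{MR}. The same is true with local moves.

\begin{theorem}[Every step size]\label{thm:every}
Let $\cX$ be finite and $P_0$ irreducible. For every $\beta>0$ there is $\kappa>0$ such that $\sup_n\E\,e^{\kappa\osc\theta(n)}<\infty$. Consequently
\[
\E\|\mu(n)-p^*\|_{\mathrm{TV}}=O(1/n),\qquad\|\mu(n)-p^*\|_{\mathrm{TV}}=O(\log n/n)\quad\text{almost surely}.
\]
Here $\kappa$ and the implied constants depend on the instance and on $\beta$.
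\end{theorem}

For finite spaces, this removes the lower bound on the proposal from the flat histogram theorem of \cite{JR}. Its constants, however, cannot be bounded by a polynomial in $\tau$ and $1/\beta$.

\begin{theorem}[Large steps can be exponentially slow]\label{thm:slow}
For every integer $\ell\ge4$ and every $\beta\in(0,1/3]$, there is a Metropolis--Hastings instance on $\ell+2$ states with three bins, a uniform target, $R=0$, $\pi_{\min}=1/(3\ell)$ and ideal gap at least $1/(6\ell^2)$, such that from a suitable initial state
\[
\P\big(N_3(n)>0\big)\le5n\ell\exp\big(-\ell\sqrt\beta/22\big)\qquad\text{for all }n\ge1.
\]
\end{theorem}

For these instances, the results of Section~\ref{sec:finite} apply when $\beta\le c/(\ell\log\ell)^2$. At $\beta=\ell^{-2}\log^4\ell$, the time needed merely to see every bin is superpolynomial in $\ell$. So for three bins our restriction on the step size is sharp up to logarithmic factors. At $\beta=1/3$, each visit multiplies a weight by $e$, as in the first stage of \cite{WL}, and the time is exponential in $\ell$ even though the initial weights are exact.

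The mechanism is simple. The third bin lies at the end of a long corridor, which forms a single bin. The corridor becomes unattractive before the walk has had time to cross it.

\section{Concluding Remarks}

With a small enough step size, the self-balancing rule supplies the unknown weights of a flat histogram chain at polynomial cost. The rule does not make a slow ideal chain fast, so the choice of bins and moves still decides whether the method is efficient.

Several questions remain. We have not optimized the powers of $d$ and $L$ in \eqref{eq:headline}. Our proofs use reversibility, so they do not cover systematic scans. They also use that the bins are disjoint. For the overlapping covariates proposed at the end of \cite{MR}, the increments of $a(\theta)$ no longer have the form required by Lemma~\ref{lem:poisson}, and we do not know whether the ideal gap still controls the running time.

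\appendix
\section{Proof Appendix}\label{app:proofs}

\subsection{Section \ref{sec:poisson} Proofs: The Poisson Estimate}

\proofheading{Proof of Lemma~\ref{lem:poisson}}

\begin{proof}
Assume $\|\varphi\|_\infty=1$ and put $\kappa:=\rho\gamma$. The bounded Markov generator $Gf:=s_\theta^{-1}(P_\theta f-f)$ has off-diagonal flow
\[
Q(dx,dy):=s_\theta(x)^{-1}\pi(dx)P_\theta(x,dy)\,\one_{\{x\ne y\}},
\]
which is symmetric by (A1). Hence $G$ is self-adjoint on $L^2(\pi)$. Write $\nabla f(x,y):=f(y)-f(x)$ and $\langle F\rangle:=\frac12\int F\,dQ$. Since $a(\theta)\ge\rho e^{\max_i\theta_i}$, conditions (A2) and \eqref{eq:gap} give
\begin{equation}\label{eq:uniformgap}
\langle(\nabla f)^2\rangle=a(\theta)\,\cE_\theta(f)\ge\kappa\Var_\pi(f).
\end{equation}

Our equation reads $-Gh=\varphi$, so its unique mean-zero solution is $h=\int_0^\infty e^{tG}\varphi\,dt$. We have $\|e^{tG}\varphi\|_\infty\le1$ and $\|e^{tG}\varphi\|_2\le e^{-\kappa t}$. Therefore $\|e^{tG}\varphi\|_q\le e^{-2\kappa t/q}$, and integrating proves the first bound. The marginals of $Q$ have bounded density with respect to $\pi$, so this also shows that all integrals below are finite.

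For the second bound, let $\eta:=\osc u>0$ and $h':=H_{\theta+u}\varphi$. If $\eta>1/(12q)$, the first bound is enough. So assume $\sigma:=1/(12q\eta)\ge1$, and set
\[
v:=\sigma(h'-h),\qquad z:=(h,v):\cX\to\R^2 .
\]
It suffices to show that $\|z\|_q\le6q/\kappa$. We use the standard energy method for elliptic systems, with a power of $z$ as the test function.

By (A3), the flow for $\theta+u$ is $(1+\zeta)Q$ with $e^{-2\eta}\le1+\zeta\le e^{2\eta}$. In particular $|\zeta|\le3\eta$. For a test function $g$, the two Poisson equations give
\begin{equation}\label{eq:weak}
\langle\nabla h\,\nabla g\rangle=\pi(\varphi g),\qquad
\langle\nabla v\,\nabla g\rangle=-\big\langle\zeta(\sigma\nabla h+\nabla v)\nabla g\big\rangle\le\frac1{2q}\big\langle|\nabla z|\,|\nabla g|\big\rangle .
\end{equation}
Taking $g=h$ in the first relation gives $\langle(\nabla h)^2\rangle\le\|h\|_2\le1/\kappa$. Taking $g=v$ in the second gives $\langle(\nabla v)^2\rangle\le\frac14\langle|\nabla z|^2\rangle$, and hence $\langle(\nabla v)^2\rangle\le1/\kappa$. By \eqref{eq:uniformgap}, $\|z\|_2^2\le2/\kappa^2$. Thus
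\begin{equation}\label{eq:median}
\pi\big(|z|\le2/\kappa\big)\ge1/2 .
\end{equation}

Now let $J(w):=|w|^{q-2}w$. Use the two coordinates of $J(z)$ as test functions in \eqref{eq:weak} and add:
\begin{equation}\label{eq:tested}
\Big\langle\nabla z\cdot\nabla J(z)-\frac1{2q}|\nabla z|\,|\nabla J(z)|\Big\rangle\le\pi(|z|^{q-1}).
\end{equation}
Fix a pair $(x,y)$. Put $\xi:=z(y)-z(x)$ and $w=w_r:=z(x)+r\xi$ for $0\le r\le1$, and write $\widehat w:=w/|w|$. The derivative $DJ(w)=|w|^{q-2}(\mathrm{Id}+(q-2)\widehat w\widehat w^T)$ has norm $(q-1)|w|^{q-2}$. So
\begin{align*}
\xi\cdot DJ(w)\xi-\frac1{2q}|\xi|\,|DJ(w)\xi|
&\ge|w|^{q-2}\Big(\frac12|\xi|^2+(q-2)(\widehat w\cdot\xi)^2\Big)\\
&\ge\frac q4|w|^{q-2}(\widehat w\cdot\xi)^2=\frac1q\Big(\frac d{dr}|w_r|^{q/2}\Big)^2 .
\end{align*}
Integrate over $r$, and let $f:=|z|^{q/2}$. By Cauchy--Schwarz, the integrand in \eqref{eq:tested} is at least $(\nabla f)^2/q$. Hence \eqref{eq:uniformgap} gives $\Var_\pi(f)\le(q/\kappa)\|z\|_q^{q-1}$.

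Suppose that $\|z\|_q>6q/\kappa$. Then $\Var_\pi(f)\le\|f\|_2^2/6$, and \eqref{eq:median} gives
\[
\sqrt{5/6}\,\|f\|_2\le\pi(f)\le(2/\kappa)^{q/2}+\|f\|_2/\sqrt2 .
\]
So $\|f\|_2\le5(2/\kappa)^{q/2}$. This means $\|z\|_q\le10/\kappa<6q/\kappa$, a contradiction.
\end{proof}

\subsection{Section \ref{sec:finite} Proofs: Finite State Spaces}

\proofheading{Proof of Theorem~\ref{thm:moment} (Moment Bound)}

\begin{proof}
\emph{Step 1: the corrector.} All values of $\theta$ that occur satisfy $\sum_ip_i^*\theta_i=0$. By Jensen's inequality, $a(\theta)\ge1$ and $a(-\theta)\ge1$. Define
\[
D(\theta):=1-\frac1{a(\theta)a(-\theta)}\ge1-\frac1{a(\theta)},\qquad\varphi_\theta:=1-s_{-\theta}.
\]
Then $\pi(\varphi_\theta)=0$ and $s_\theta\varphi_\theta=s_\theta-1+D(\theta)$. We claim that
\begin{equation}\label{eq:small}
\|s_\theta-1\|_\infty\le\sqrt{D(\theta)}/\rho,\qquad\|\varphi_\theta\|_\infty\le\sqrt{D(\theta)}/\rho .
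\end{equation}
Indeed, $r_j:=p_j^*e^{\theta_j}/a(\theta)$ is a probability vector. For fixed $i$, put $\Delta:=|r_i-p_i^*|$. Cauchy--Schwarz and $r_i(1-r_i)\le1-\Delta\le1-\Delta^2$ give
\[
a(\theta)a(-\theta)-1=\sum_j\frac{(p_j^*-r_j)^2}{r_j}\ge\frac{\Delta^2}{r_i(1-r_i)}\ge\frac{\Delta^2}{1-\Delta^2}.
\]
Thus $\Delta^2\le D(\theta)$. This is the first bound in \eqref{eq:small}, and replacing $\theta$ by $-\theta$ gives the second.

Put
\[
h_\theta:=H_\theta\varphi_\theta,\qquad k_\theta:=h_\theta-s_\theta\varphi_\theta=P_\theta h_\theta .
\]
Let $\theta'$ be any of the $d$ possible successors of $\theta$ in \eqref{eq:sampler}, so $\osc(\theta'-\theta)\le\beta/\rho\le1$. Each of $s_\theta$, $s_{-\theta}$ and $1-D(\theta)$ is at most $1/\rho$, and changes by a factor between $e^{-\beta/\rho}$ and $e^{\beta/\rho}$. So each changes by at most $2\beta/\rho^2$. Lemma~\ref{lem:poisson} with $q=L$ now gives
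\begin{equation}\label{eq:Lnorms}
\|h_\theta\|_L\le\rho\tau\sqrt{D(\theta)},\qquad\|h_{\theta'}-h_\theta\|_L\le73\beta\tau .
\end{equation}
Since $\|f\|_\infty\le\pi_{\min}^{-1/L}\|f\|_L\le e\|f\|_L$, every state $y$ satisfies
\begin{equation}\label{eq:regular}
|h_\theta(y)|\le e\rho\tau\sqrt{D(\theta)},\qquad|h_{\theta'}(y)-h_\theta(y)|\le73e\beta\tau .
\end{equation}
This is the only use of finiteness. It follows that
\begin{equation}\label{eq:kbounds}
|k_\theta(y)|\le C\rho\tau\sqrt{D(\theta)},\qquad|k_{\theta'}(y)-k_\theta(y)|\le C\beta\tau .
\end{equation}

\emph{Step 2: the drift.} Let $\alpha:=\lambda\beta$, so that $\alpha\tau\le c_0$. Write $a_n:=a(\theta(n))$ and
\[
W_n:=a_n^\lambda\big(1+\alpha k_{\theta(n)}(X_n)\big).
\]
For small $c_0$, \eqref{eq:kbounds} gives $a_n^\lambda/2\le W_n\le2a_n^\lambda$.

Write $\theta=\theta(n)$, $D=D(\theta)$ and $y=X_{n+1}\in\cX_i$. Using $e^x\le1+x+x^2$ for $|x|\le1$,
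\[
\log\frac{a_{n+1}}{a_n}=-\beta+\log\Big(1+\big(e^{\beta/p_i^*}-1\big)p_i^*s_\theta(y)\Big)\le\beta\big(s_\theta(y)-1\big)+\beta^2\tau .
\]
By \eqref{eq:small} and \eqref{eq:kbounds}, both $(s_\theta(y)-1)^2$ and $|s_\theta(y)-1|\,|k_\theta(y)|$ are at most $C\tau D$. The quantities $\alpha|s_\theta(y)-1|$, $\alpha|k_\theta(y)|$ and $\alpha\beta\tau$ are at most $Cc_0$. Expanding the exponential once more gives
\[
(a_{n+1}/a_n)^\lambda\le1+\alpha\big(s_\theta(y)-1\big)+C\alpha\tau(\alpha D+\beta).
\]
Multiply by $1+\alpha k_{\theta(n+1)}(y)$, which is positive and at most $1+\alpha k_\theta(y)+C\alpha\beta\tau$. Since $s_\theta-1+k_\theta=h_\theta-D$, we obtain
\begin{equation}\label{eq:pointwise}
\frac{W_{n+1}}{a_n^\lambda}\le1+\alpha\big(h_\theta(y)-D\big)+C\alpha\tau(\alpha D+\beta).
\end{equation}
Given the history $\cF_n$, the mean of $h_\theta(y)$ is $k_\theta(X_n)$. Choose $c_0$ so that $Cc_0\le1/2$. Then
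\begin{equation}\label{eq:drift}
\E[W_{n+1}\mid\cF_n]\le W_n+\frac\beta2a_n^\lambda(1-\lambda D)\le W_n-\frac\beta2\Big((\lambda-1)a_n^\lambda-\lambda a_n^{\lambda-1}\Big).
\end{equation}

\emph{Step 3: iteration.} Put $A_n:=(\E a_n^\lambda)^{1/\lambda}$ and $Y_n:=(\E W_n)^{1/\lambda}$, so that $(A_n/Y_n)^\lambda\in[1/2,2]$. Take expectations in \eqref{eq:drift}, and use $\E a_n^{\lambda-1}\le A_n^{\lambda-1}$ and the concavity of $x^{1/\lambda}$. This gives
\[
Y_{n+1}\le Y_n-\frac\beta2\Big(\frac{A_n}{Y_n}\Big)^{\lambda-1}\Big(\Big(1-\frac1\lambda\Big)A_n-1\Big).
\]
Let $B:=2^{1/\lambda}/(1-1/\lambda)\in[1,3]$. Then $(1-1/\lambda)A_n\ge Y_n/B$, so
\[
Y_{n+1}-B\le(1-\beta\omega_n)(Y_n-B),\qquad\omega_n:=\frac1{2B}\Big(\frac{A_n}{Y_n}\Big)^{\lambda-1}\in\Big[\frac1{12},1\Big].
\]
Since $Y_0\le Ba_0$, we conclude that $(Y_n-B)_+\le Be^{-\beta n/12}(a_0-1)$. The theorem follows from $A_n\le2^{1/\lambda}Y_n$ and $2^{1/\lambda}B\le e^{4/\lambda}$.
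\end{proof}

For the next two proofs, let $\psi(x):=e^x-1-x\ge0$. For centered $\theta$,
\begin{equation}\label{eq:psi}
a(\theta)-1=\sum_ip_i^*\psi(\theta_i).
\end{equation}

\proofheading{Proof of Theorem~\ref{thm:histogram} (Convergence of the Histogram)}

\begin{proof}
Let $m_n:=\sum_ip_i^*\theta_i(n)_+=\frac12\sum_ip_i^*|\theta_i(n)|$. By \eqref{eq:sampler},
\begin{equation}\label{eq:counts}
\mu_i(n)-p_i^*=\frac{p_i^*\big(\theta_i(n)-\theta_i(0)\big)}{\beta n},
\qquad\text{so}\qquad\|\mu(n)-p^*\|_{\mathrm{TV}}\le\frac{m_n+R}{\beta n}.
\end{equation}
By \eqref{eq:psi} and Jensen's inequality, $a_n\ge1+\psi(m_n)\ge\cosh m_n$. With $V_n:=\log a_n$, this gives
\[
m_n\le V_n+\log\big(1+\sqrt{1-e^{-2V_n}}\big)\le V_n+\sqrt{2V_n}.
\]
Theorem~\ref{thm:moment} with $\lambda=c_0/(\beta\tau)$ gives $\E V_n\le V_0+4/\lambda$. We have $V_0\le R$, and $V_0\le R^2/8$ by Hoeffding's lemma. Hence $\E m_n\le C(R+\sqrt{\beta\tau})$.
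\end{proof}

\proofheading{Proof of Theorem~\ref{thm:main} (Running Time)}

\begin{proof}
Take $\lambda:=c_0/(\beta_*\tau)=(c_0/c)\log(1/\delta)/(\rho\eps^2)$, and fix a small $c_1\le1/32$. Since $a_0\le e^R$, a large enough $C$ ensures that $e^{-\beta n/12}a_0\le c_1\rho\eps^2$. By Theorem~\ref{thm:moment},
\begin{equation}\label{eq:burnin}
(\E a_t^\lambda)^{1/\lambda}\le e^{4/\lambda}(1+c_1\rho\eps^2)\qquad\text{for all }t\ge n.
\end{equation}

(a) If $\osc\theta(n)>\eps$, then $|\theta_i(n)|>\eps/2$ for some $i$, and so $\psi(\theta_i(n))\ge\eps^2/12$. By \eqref{eq:psi}, $\log a_n\ge\rho\eps^2/16$. Markov's inequality and \eqref{eq:burnin} bound the probability of this event by $\exp(4-\lambda\rho\eps^2/32)$. For small $c$ this is at most $\delta/2$.

(b) Put $\varphi:=f-\pi(f)$, $g_t:=H_{\theta(t)}\varphi$ and $S_t:=s_{\theta(t)}(X_t)\le1/\rho$. Lemma~\ref{lem:poisson} with $q=L$ gives $\|g_t\|_\infty\le C\rho\tau$ and $\|g_{t+1}-g_t\|_\infty\le C\beta\tau$. Let
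\[
\xi_t:=g_t(X_{t+1})-P_{\theta(t)}g_t(X_t).
\]
These are martingale differences. Since $P_{\theta(t)}g_t(X_t)=g_t(X_t)-S_t\varphi(X_t)$,
\begin{align*}
S_t\varphi(X_t)&=g_t(X_t)-g_{t+1}(X_{t+1})+\xi_t+O(\beta\tau),\\
\E\xi_t^2&\le\E g_{t+1}(X_{t+1})^2-\E g_t(X_t)^2+C\tau .
\end{align*}
Both relations telescope. As $n\ge1/\beta\ge\tau$, we get
\[
\E\Big|\frac1n\sum_{t=n}^{2n-1}S_t\varphi(X_t)\Big|\le C\Big(\frac\tau n+\sqrt{\frac\tau n}+\beta\tau\Big)\le C\sqrt{\beta\tau}\le\frac\eps2
\]
when $c$ is small.

It remains to remove the weights $S_t$. The inequality $|e^x-1|\le C(\psi(x)+\sqrt{\psi(x)})$ and \eqref{eq:psi} give $|S_t-1|\le C(U_t+\sqrt{U_t})$, where $U_t:=(a_t-1)/\rho$. By \eqref{eq:burnin}, $\E U_t\le C(c+c_1)\eps^2$. So $\E|S_t-1|\le\eps/4$ when $c$ and $c_1$ are small. Since $|\varphi|\le2$, this proves (b).
\end{proof}

\proofheading{Proof of Corollary~\ref{cor:untuned} (No Tuning)}

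\begin{proof}
Rescaling $\nu$ on each bin changes $\theta(0)$ but not $\pi$ or the family $(P_\theta)$. So Theorem~\ref{thm:moment} can be applied at the start of any stage, conditionally on the past.

Keep $\lambda$ from the previous proof, and let $j_0$ be the first index with $2^{-j_0}\le\beta_*$. Let $A_j$ be the value of $(\E a^\lambda)^{1/\lambda}$ at the start of stage $j$. Stage $j$ raises any coordinate of $\theta$ by at most $2^j/\rho$, so $\log A_{j_0}\le R+2/(\rho\beta_*)$. For $j\ge j_0$, Theorem~\ref{thm:moment} and Minkowski's inequality give
\[
A_{j+1}\le e^{4/\lambda}\big(1+e^{-2^j/12}(A_j-1)\big).
\]
In particular $\log A_j\le R+2/(\rho\beta_*)+2j$. For the stages in the statement, it follows that $e^{-2^j/12}A_j\le c_1\rho\eps^2$. Thus the bound \eqref{eq:burnin} holds at the end of the stage, and (a) follows as before.
\end{proof}

\subsection{Section \ref{sec:general} Proofs: General State Spaces}

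\proofheading{Proof of Theorem~\ref{thm:general} (Running Time on a General Space)}

\begin{proof}
We first bound the density of $X_t$. For a count vector $N$, let $\theta^N_i:=\theta_i(0)+\beta N_i/p_i^*$. We claim that
\[
\P\big(N(t)=N,\ X_t\in A\big)\le Me^{R+\beta t/\rho}\int_Ae^{-\theta^N}d\pi .
\]
This holds at $t=0$ because $|\theta_i(0)|\le R$. For the inductive step we may take $A\subseteq\cX_i$. The event at time $t+1$ then forces $N(t)=N-e_i$. The move made from that count vector preserves $e^{-\theta^{N-e_i}}\pi$, and on $\cX_i$ this measure is at most $e^{\beta/\rho}e^{-\theta^N}\pi$. This proves the claim. Summing over $N$ gives
\begin{equation}\label{eq:density}
\P(X_t\in A)\le\Lambda\pi(A)\quad(t\le n),\qquad\Lambda:=M(n+1)^de^{2R+\beta n/\rho}.
\end{equation}
In particular, $\pi$-null sets can be ignored.

Let $\Theta$ be the set of possible values of $\theta(t)$ for $t\le n$, so $|\Theta|\le(n+1)^d$. The bounds \eqref{eq:Lnorms} hold with the present $L$. Let $\cB$ be the set of states at which \eqref{eq:regular} fails for some $\theta\in\Theta$ and some successor $\theta'$. By Markov's inequality,
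\[
\pi(\cB)\le(d+1)(n+1)^de^{-L}.
\]
Kill the process at the first time $t\le n$ at which either $X_t\in\cB$, or $t<n$ and
\[
P_{\theta(t)}\big(|h_{\theta(t)}|\one_\cB\big)(X_t)>\beta .
\]
By \eqref{eq:density}, Markov's inequality and Cauchy--Schwarz, the probability of killing is at most
\[
(n+1)\Lambda\pi(\cB)+\frac n\beta\Lambda\sum_{\theta\in\Theta}\|h_\theta\|_2\,\pi(\cB)^{1/2}\le\Lambda(n+1)^{Cd}e^{-L/2},
\]
where we used $\|h_\theta\|_2\le\tau\le1/\beta\le n$.

Fix $c$ and $C_1$ first, and write $\Gamma:=R+\log(M/(\gamma\rho\eps\delta))$. Then $d\le1/\rho$, $\beta n\le C\Gamma$ and $\log(n+1)\le C(\Gamma+\log C_2)$, whereas $L=C_2\Gamma/\rho$. So the probability of killing is at most $\delta/2$ when $C_2$ is large.

Now repeat the proof of Theorem~\ref{thm:moment}, setting $a_t$ and $W_t$ to zero from the killing time on. Suppose the process is alive at time $t<n$. Inequality \eqref{eq:pointwise} remains true after we add $\alpha|h_\theta(y)|\one_\cB(y)$ to its right-hand side. For $y\notin\cB$ the earlier proof applies, and killing only lowers the left-hand side. For $y\in\cB$ the left-hand side is zero and the new right-hand side is nonnegative.

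The added term has conditional mean at most $\alpha\beta$, which is absorbed by the error term in \eqref{eq:pointwise}. So \eqref{eq:drift}, Step 3 and the bound \eqref{eq:burnin} at time $n$ hold for the killed process. As in Theorem~\ref{thm:main}(a), the probability that the process survives and $\osc\theta(n)>\eps$ is at most $\delta/2$.
\end{proof}

\subsection{Section \ref{sec:permanent} Proofs: The Permanent}

\proofheading{Proof of Corollary~\ref{cor:permanent}}

\begin{proof}
Let $A_j$ be the leading $j\times j$ submatrix. For its sampler, $d=j^2+1$ and $1/\gamma$ is polynomial in $j$. Every matching has weight in $[e^{-bj},1]$, and every bin has at most $j!$ elements. So $L$ and $R$ are $O(bj+j\log j)$. The quotient $\per A_j/\per A_{j-1}$ is the mass of the perfect matchings divided by the mass of the bin with holes $(j,j)$. Estimate it by Theorem~\ref{thm:main}(a) with parameters $\eps/m$ and $\delta/m$. Multiplying these estimates for $j=2,\dots,m$ by the top left entry of $A$ gives the result.
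\end{proof}

\subsection{Section \ref{sec:large} Proofs: Large Step Sizes}

\proofheading{Proof of Theorem~\ref{thm:every} (Every Step Size)}

\begin{proof}
Let $v:=|\cX|$, $\eta:=\beta/\rho$ and $M_n:=\max_i\theta_i(n)$. Centering gives $M_n\le\osc\theta(n)\le M_n/\rho$. Each step adds at most $\eta$ to one coordinate of $\theta$ and subtracts $\beta$ from all of them. We first show that $M$ drifts down when the highest coordinates are well separated from the rest.

Fix $r\ge0$, and start from any state and any centered $\theta$. Suppose that $U:=\{i:\theta_i\ge M_0-r\}$ is not all of $\{1,\dots,d\}$, and let $\cU$ be the union of its bins. For nonempty $A\subseteq\cU$, condition (A2) gives $\cE_\theta(\one_A)\ge e^{-M_0}\gamma\pi_{\min}^2$. Hence some move from $A$ to its complement has probability at least $e^{-r}\gamma\pi_{\min}^2/v$ under $P_\theta$. It follows that from each state of $\cU$, a path of at most $v$ such moves leaves $\cU$. By (A3), the updates made along this path reduce each of its transition probabilities by a factor of at most $e^{\eta v}$. So with probability at least some $q(r)>0$, the walk is outside $\cU$ at some time $t\le v$.

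Choose an integer $T$ with $q(r)\beta T/2\ge\eta(v+1)+1$, and put
\[
g:=\log(2T/\pi_{\min}),\qquad F(r):=r+\eta(v+T)+g .
\]
Suppose in addition that $\theta_i<M_0-F(r)$ for all $i\notin U$. Until time $v+T$, every coordinate in $U$ exceeds every other coordinate by at least $g$. By (A1), a step from outside $\cU$ then enters $\cU$ with probability at most $e^{-g}/\pi_{\min}=1/(2T)$.

Define a stopping time $\sigma$ as follows. If the walk stays in $\cU$ up to time $v$, let $\sigma=v$. Otherwise, starting from its first time outside $\cU$, stop when it enters $\cU$ or after $T$ further steps, whichever comes first. At most $v+1$ of these steps land in $\cU$. Also $\sigma\ge T$ with probability at least $q(r)/2$. Therefore
\begin{equation}\label{eq:blockdrift}
\E[M_\sigma-M_0]\le\eta(v+1)-q(r)\beta T/2\le-1 .
\end{equation}

Now let $r_0:=0$ and $r_{j+1}:=F(r_j)$. One of the $d$ intervals $(r_j,r_{j+1}]$, $0\le j<d$, contains none of the numbers $M_0-\theta_i$. If $M_0>r_d$, the argument above applies with that $r_j$. So there is a constant $T^*$ such that \eqref{eq:blockdrift} holds with a stopping time $1\le\sigma\le T^*$ whenever $M_0>r_d$. Since $|M_\sigma-M_0|\le\eta T^*$, there are $\kappa_1,\kappa_2>0$ such that in this case
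\[
\E\exp\big(\kappa_1(M_\sigma-M_0)+\kappa_2\sigma\big)\le1 .
\]
When $M_0\le r_d$, take $\sigma=1$.

We finish with a last-exit argument, as in \cite{Hajek}. Apply the stopping rule repeatedly, and call the resulting times checkpoints. Let $n'$ be the first checkpoint at or after $n$. For $t<n$, let $E_t$ be the event that $t$ is the last checkpoint before $n$ with $M_t\le r_d$. Optional stopping from time $t+1$ gives
\[
\E\big[e^{\kappa_1M_{n'}};E_t\big]\le e^{\kappa_1(r_d+\eta)-\kappa_2(n-t-1)} .
\]
The event that there is no such checkpoint contributes at most $e^{\kappa_1M_0}$. Sum over $t$ and use $M_n\le M_{n'}+\eta T^*$. This bounds $\E e^{\kappa_1M_n}$ uniformly in $n$, so we may take $\kappa=\rho\kappa_1$. The two rates follow from \eqref{eq:counts} and the Borel--Cantelli lemma.
\end{proof}

\proofheading{Proof of Theorem~\ref{thm:slow} (Large Steps Can Be Exponentially Slow)}

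\begin{proof}
Let $\cX=\{0,1,\dots,\ell+1\}$. The three bins are $\{0\}$, the corridor $\{1,\dots,\ell\}$, and $\{\ell+1\}$. Let $\nu=\pi$ give each bin mass $1/3$, spread uniformly, and put $u:=\ell\sqrt\beta$. The proposal has $K(x,y)=1/4$ when $|x-y|=1$, and
\[
K(j,0)=\frac14,\qquad K(0,j)=\frac{e^{-u}}{4\ell}\qquad(2\le j\le\ell).
\]
The remaining probability is placed on the diagonal. We start at $X_0=0$.

Under $P_0$, each edge $\{j,j+1\}$ carries flow $1/(12\ell)$. Also $\Var_\pi(f)\le\frac{\ell+1}4\sum_j(f(j+1)-f(j))^2$. So the ideal gap is at least $1/(6\ell^2)$.

If $u<\log\ell$, the claimed bound exceeds one, so assume $u\ge\log\ell$. Let $\eta:=3\beta\le1$ and $k:=\lceil u/\eta\rceil$, so that $u\le k\le2u/\eta$. The difference $z_t:=\theta_2(t)-\theta_1(t)$ rises by $\eta$ at each visit to the corridor and falls by $\eta$ at each visit to $0$. The acceptance ratios are $e^{-z_t}/\ell$ for the move $0\to1$, $\ell e^{z_t}$ for $1\to0$, and $e^{z_t-u}$ for $j\to0$ with $2\le j\le\ell$. For each $t<n$, consider five events.
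\begin{enumerate}
\item The walk jumps from $0$ to $\{2,\dots,\ell\}$ at time $t$. This has probability at most $e^{-u}$.
\item $z_t\le-u$, and the walk moves from the corridor to $0$ at time $t$. This has probability at most $\ell e^{-u}$.
\item $z_t\le-u$ and $X_t=\dots=X_{t+k}=0$. This has probability at most $(3/4)^k$.
\item $z_t\ge u$, and $X_t,\dots,X_{t+k}$ all lie in the corridor. This has probability at most $(3/4)^k$.
\item $X_t=2$, and the walk reaches $\ell$ within $4k$ steps without leaving $\{2,\dots,\ell\}$. The steps $\pm1$ from $\{2,\dots,\ell-1\}$ are symmetric and always accepted. By Azuma's maximal inequality, this event has probability at most $\exp(-(\ell-2)^2/(8k))\le e^{-3u/64}$.
\end{enumerate}
The total probability of these $5n$ events is at most $5n\ell e^{-u/22}$.

Suppose that none of them occurs, and follow the walk until time $n$ or its first visit to $\ell$. Whenever $z$ drops to $-u$ or below, the walk leaves $0$ within $k$ steps, and it does not return while $z\le-u$. Hence $z>-u-k\eta\ge-2k\eta$ throughout. Any stay in the corridor that lasts $3k$ steps therefore raises $z$ to at least $u$, and ends within $k$ further steps. Each stay begins at $1$, so reaching $\ell$ would require the fifth event. Thus the walk does not reach $\ell$ by time $n$, and $N_3(n)=0$.
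\end{proof}

\end{document}
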